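\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Rem}{Remark}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sens}{\operatorname{sens}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{What Data Heterogeneity Is Worth in Differential Privacy: From Total Influence to Global Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Total Influence to Global Sensitivity}
\institute{}
\maketitle

\begin{abstract}
Differential privacy (DP) calibrates noise to the largest influence that any record can have, although most records have far less.
We determine, up to logarithmic factors, how much noise this heterogeneity can save for an arbitrary learning algorithm.
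We first show that every learner with outputs in a ball of radius $r$ in $\R^m$ can be given global sensitivity $O(r\sqrt{\min\{m,b\}}/b)$.
The stable model is a data-dependent average of models trained with at most $b$ records deleted.
In particular, the dimension-free rate $r/\sqrt b$, which bagging attains on average over the records, is attainable for every record of every dataset.
We then consider learners for which each influence is at most $\Delta$ and the total influence is at most $k\Delta$.
For private algorithms whose mean output is such an average, the optimal noise level is
$\widetilde\Theta\big(\frac{\Delta}{\epsilon}\min\{1,k\sqrt{\min\{m,b\}}/b\}\big)$.
When a small constant fraction of the $n$ records may be deleted, the variance is thus multiplied by $\min\{1,k^2\min\{m,n\}/n^2\}$, in place of the factor $k/n$ proposed in earlier work.
A second lower bound needs no condition on the mean.
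\end{abstract}

\section{Introduction}

A trained model can expose the records it was trained on.
Differential privacy (DP) \cite{dmns,dr} limits this exposure, usually by adding noise proportional to the global sensitivity of the learner.
Global sensitivity is a maximum over all records and all datasets, while on a given dataset the influence is often concentrated on a few records.

Kang, Li, Liu and Wang \cite{kang} proposed to exploit this heterogeneity.
They estimate influences as in \cite{koh}, omit the noise when training on insignificant records, and state that the excess empirical risk falls by the factor $k/n$ when only $k$ of the $n$ records are significant.
Such a bound cannot hold literally (Remark \ref{rem:need}), but the question behind it is basic:
\emph{if few records matter on each dataset, how much less noise is enough?}

For a sum of vectors the answer is easy, since the long vectors can be dropped.
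For a general learner there are two obstacles.
Deleting the influential records makes other records influential, which is known as the privacy onion effect \cite{onion}.
Moreover, the choice of what to delete depends on the data, so a record with no influence on the model may have a large influence on that choice.

We answer the question without assuming convexity, smoothness or any other structure of the learner.
First, we prove that every bounded learner can be stabilized in the worst case by averaging models trained with at most $b$ records deleted.
The sensitivity is at most $2\sqrt2\,r/\sqrt b$ in every dimension, where $r$ is the radius of the parameter space, and it is smaller in low dimension.
Second, we deduce that if each influence is at most $\Delta$ and their sum is at most $k\Delta$, then Gaussian noise of standard deviation $\widetilde O(\kappa\Delta/\epsilon)$ suffices, where
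\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{1,\ \frac{k\sqrt{\min\{m,b\}}}{b}\Big\}
\end{equation}
and $m$ is the dimension.
Third, we construct a learner for which this noise is necessary up to logarithmic factors.
Sums need only the factor $k/b$, so the price of the privacy onion is $\sqrt{\min\{m,b\}}$.
For example, when $m\ge n$ there is a learner whose average influence is $\Delta/\sqrt n$ and which still needs noise $\widetilde\Omega(\Delta/\epsilon)$, even if a constant fraction of the data may be deleted.

Section 2 reviews earlier work and Section 3 fixes the definitions.
Section 4 proves the stabilization theorem, and Section 5 derives the private algorithm.
Section 6 contains the lower bounds.
Section 7 compares the results with earlier ones, and Section 8 concludes.

\section{Related Work}

Per-instance privacy \cite{wang} and individual accounting \cite{fz} measure how much a given mechanism reveals about each record.
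For sums and means, clipping turns heterogeneity into smaller noise \cite{hly}.
Clipping relies on the fact that the contribution of a record does not depend on the other records.

For general functions, sample-and-aggregate \cite{nrs} evaluates the function on small parts of the data.
Cummings and Durfee \cite{cd} preprocess any real-valued function to have a prescribed sensitivity, and in higher dimension they treat the coordinates separately.
Linder et al.\ \cite{lrss}, building on \cite{fdy}, privately evaluate real-valued black boxes from their values on large sub-datasets.
Vector-valued functions are treated in \cite{ghazi}, with noise proportional to the largest influence on nearby sub-datasets, and more recently in \cite{aas}.

Average influence has its own literature.
Varma and Yoshida \cite{vy} introduced the average sensitivity of graph algorithms.
Soloff, Barber and Willett \cite{sbw1,sbw2} showed that bagging makes every bounded learner with values in a Hilbert space stable on average over the deleted record.
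Bagging with large bags gives no comparable guarantee for the worst record, and the worst record is what DP must protect.
To our knowledge, neither the worst-case guarantee of Theorem \ref{thm:stab} nor the optimal noise in terms of total influence was known.

Several of our tools come from elsewhere.
Lemma \ref{lem:score} adapts the monotonization idea of \cite{fdy,lrss}.
The stability of minimizers of uniformly close, strongly convex objectives is standard; see for example \cite{chen}.
Our use of Steiner points, in both the upper and the lower bound, follows work on chasing convex bodies \cite{bklls,sellke}.
The lower bound encodes a vertex of a graph by edge parities, as in the homology covers of \cite{ags}, and it ends with a correlation argument in the style of \cite{dssuv}.

\section{Preliminaries}

\subsection{Notations and Assumptions}

A dataset is a tuple $D\in\mathcal D^n$.
For $R\subseteq[n]$, the multiset $D_{-R}$ consists of the records whose indices are not in $R$.
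A \emph{learner} is any map $f$ from multisets of at most $n$ records to $\R^m$.
Sums over a multiset count multiplicity, and $S-z$ removes one copy of $z$.
Norms are Euclidean or operator norms, and logarithms are natural.
The letters $c,C$ denote positive absolute constants that may change from line to line.
The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log n$ and $\log(1/\delta)$.
Throughout, $k$ and $b$ are positive integers and $b\le n$.

\begin{Def}[Heterogeneous learner]
The \emph{influence} of $z\in S$ is $\|f(S)-f(S-z)\|$.
The \emph{total influence} on $S$ is the sum of the influences of its records.
A learner is \emph{$(k,\Delta)$-heterogeneous} if, on every $S$, each influence is at most $\Delta$ and the total influence is at most $k\Delta$.
\end{Def}

This influence is the quantity that influence functions approximate, and $k$ is the effective number of significant records.
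Which records are significant may depend on $S$ in any way.

\begin{Def}[Deletion hull]
For $|R|\le b$, let
\[
K_R(D)=\conv\{f(D_{-R'}):R\subseteq R'\subseteq[n],\ |R'|\le b\}.
\]
The \emph{deletion hull} is $K(D)=K_\emptyset(D)$.
\end{Def}

Thus $K(D)$ consists of the averages of models trained on at least $n-b$ of the records.
Its points inherit every convex property shared by those models, such as a bound on a convex risk.

\subsection{Differential Privacy}

We write $D\sim D'$ if the two datasets differ in one entry.
The global sensitivity of $F:\mathcal D^n\to\R^m$ is $\sens(F)=\sup_{D\sim D'}\|F(D)-F(D')\|$.

\begin{Def}[Differential privacy \cite{dr}]
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$\mathbb P[\mathcal M(D)\in B]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in B]+\delta$
for all $D\sim D'$ and all measurable $B$.
\end{Def}

We assume $\epsilon,\delta\in(0,1)$.
The Gaussian mechanism $F(D)+\mathcal N(0,\sigma^2I_m)$ is $(\epsilon,\delta)$-DP when $\sigma\ge2\sens(F)\sqrt{\log(1.25/\delta)}/\epsilon$ \cite[Theorem A.1]{dr}.

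\begin{Def}[Noise level]
Given $f$ and $b$, an algorithm has \emph{noise level} $\sigma$ if, on every $D$, its output has mean in $K(D)$ and covariance at most $\sigma^2I_m$.
\end{Def}

\begin{Rem}\label{rem:need}
Some allowance for deletions is necessary.
Take the loss $(\theta-z)^2/2$, the all-zero dataset, and its neighbor with one record equal to $1$.
On both, at most one record has influence above $2/n^2$ on the empirical minimizer.
The two minimizers are $1/n$ apart.
Hence, for $\delta\le1/4$, every DP algorithm has expected excess empirical risk $\Omega(1/n^2)$ on one of the two datasets.
So the bound $\widetilde O(km/(n^3\epsilon^2))$ of \cite{kang} cannot hold if $k$ counts the records of non-negligible influence.
We use no result of \cite{kang} below.
\end{Rem}

\section{Worst-Case Stabilization and Sensitivity Bounds}

\begin{The}\label{thm:stab}
Let $f$ be any learner with $\|f(S)\|\le r$ for all $S$.
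There is a map $F:\mathcal D^n\to\R^m$ such that $F(D)\in K(D)$ for every $D$ and
\[
\sens(F)\le\frac{2r\sqrt{\min\{m,2b\}}}{b}.
\]
The bound $2\sqrt2\,r/\sqrt b$ also holds for learners with values in any real Hilbert space.
\end{The}

The proof never selects a set of records to delete.
It uses only the value of a game in which one player deletes records at price $\lambda$ each, and the other then picks an average of models that avoid those records.
For a continuous cost $g$ and $\lambda>0$, this value is
\[
Q_D(g)=\max_{|R|\le b}\Big\{\min_{\theta\in K_R(D)}g(\theta)-\lambda|R|\Big\}.
\]

\begin{Lem}\label{lem:score}
Let $f$ take values in the ball of radius $r$, and suppose $\sup g-\inf g\le\lambda b$ on that ball.
Then $|Q_D(g)-Q_{D'}(g)|\le\lambda$ for all $D\sim D'$.
\end{Lem}

\begin{proof}
A set $R$ of size $b$ has value at most $\sup g-\lambda b\le\inf g$, which is at most the value of $R=\emptyset$.
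So the maximum for $D$ is attained at some $R$ with $|R|<b$.
If $D$ and $D'$ differ at index $i$, then
\[
K_{R\cup\{i\}}(D')=K_{R\cup\{i\}}(D)\subseteq K_R(D).
\]
Using $R\cup\{i\}$ for $D'$ gives $Q_{D'}(g)\ge Q_D(g)-\lambda$.
The other inequality is symmetric.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:stab}]
\emph{The dimension-free bound.}
Put $\lambda=16r^2/(9b)$ and define
\begin{equation}\label{eq:prox}
\begin{gathered}
\Psi_D(y)=2\|y\|^2+\max_{|R|\le b}\big\{\dist(y,K_R(D))^2-\lambda|R|\big\},\\
y_D=\arg\min_y\Psi_D(y),\qquad F(D)=3y_D.
\end{gathered}
\end{equation}
Let $P_R$ be the projection onto $K_R(D)$.
The function $\dist(y,K_R(D))^2$ is convex, with gradient $2(y-P_Ry)$.
So $\Psi_D$ is $4$-strongly convex and $y_D$ is well defined.

The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the active gradients.
Hence there are weights $\pi_R\ge0$ with sum $1$ such that $4y_D+2\sum_R\pi_R(y_D-P_Ry_D)=0$.
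This says that
\[
F(D)=3y_D=\sum_R\pi_R\,P_Ry_D\in K(D).
\]
In particular $\|y_D\|\le r/3$.

If $\|y\|\le r/3$, the cost $g(\theta)=\|y-\theta\|^2$ takes values in $[0,\lambda b]$ on the ball of radius $r$.
By Lemma \ref{lem:score}, $|\Psi_D(y)-\Psi_{D'}(y)|\le\lambda$ for $y\in\{y_D,y_{D'}\}$.
Strong convexity now gives
\[
4\|y_D-y_{D'}\|^2\le\Psi_D(y_{D'})-\Psi_D(y_D)+\Psi_{D'}(y_D)-\Psi_{D'}(y_{D'})\le2\lambda .
\]
Therefore $\|F(D)-F(D')\|^2\le9\lambda/2=8r^2/b$.
This argument does not use the dimension.

\emph{The low-dimensional bound.}
Put $\lambda=2r/b$ and $q_D(w)=Q_D(\langle w,\cdot\rangle)$.
This function is a finite maximum of finite minima of affine functions of $w$.
So, almost everywhere, its gradient is one of the vectors $f(D_{-R})$ with $|R|\le b$.
Let $w$ be uniform in the unit ball and $u$ uniform on the unit sphere, and define
\begin{equation}\label{eq:steiner}
F(D)=\E[\nabla q_D(w)]=m\,\E[q_D(u)\,u].
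\end{equation}
The second equality is the divergence theorem.
The first expression shows that $F(D)\in K(D)$.
By Lemma \ref{lem:score}, $|q_D(u)-q_{D'}(u)|\le\lambda$.
So for every unit vector $e$,
\[
|\langle F(D)-F(D'),e\rangle|\le m\lambda\,\E|\langle u,e\rangle|\le\lambda\sqrt m=\frac{2r\sqrt m}{b}.
\]
Taking the better of the two constructions proves the theorem.
\qed
\end{proof}

\begin{Rem}
Regularization normally trades bias for stability.
In (\ref{eq:prox}) the bias is a pure contraction of a point of the hull, and the factor $3$ undoes it exactly.
This is why the regularizer can have constant strength.
\end{Rem}

\begin{Rem}\label{rem:const}
For $m,n\ge3b$, Theorem \ref{thm:stab} is optimal up to a factor less than $4$.
Let $N=3b$ and encode $x\in\{\pm1\}^N$ by the records $(i,x_i)$, padded with blank records.
Let $f(S)$ be the projection of $rN^{-1/2}\sum_{(i,x_i)\in S}x_ie_i$ onto the ball of radius $r$.
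Any $F$ with values in the hull has $\langle F(x),x\rangle\ge r(N-b)/\sqrt N$.
For uniform $x$, flipping one coordinate at a time shows that $\E\langle F(x),x\rangle\le N\sens(F)/2$.
Thus $\sens(F)\ge0.76\,r/\sqrt b$.
\end{Rem}

\section{Noise Calibrated to the Total Influence}

\subsection{The Algorithm}

Small total influence confines all the relevant models to a small ball with a public center.
This is the usual telescoping bound for repeated deletions; compare \cite{vy}.

\begin{Lem}\label{lem:radius}
Suppose the total influence is at most $k\Delta$ on every sub-dataset of $D$.
Then $\|f(S)-f(\emptyset)\|\le k\Delta(1+\log n)$ for every sub-dataset $S$ of $D$.
\end{Lem}

\begin{proof}
A sub-dataset of size $j$ has a record of influence at most $k\Delta/j$.
Delete such records one at a time, and use $\sum_{j\le n}1/j\le1+\log n$.
\qed
\end{proof}

Since $f(\emptyset)$ does not depend on the data, we translate so that $f(\emptyset)=0$.

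\begin{algorithm}[tb]
\caption{Private averaging over deletions}\label{alg}
\begin{algorithmic}[1]
\Require dataset $D$, learner $f$ with $f(\emptyset)=0$, parameters $k,\Delta,b,\epsilon,\delta$
\State $r\leftarrow k\Delta(1+\log n)$.
\State For each $|R|\le b$, compute $f(D_{-R})$ and project it onto the ball of radius $r$.
\State From the projected models compute $F(D)$, by (\ref{eq:steiner}) if $m\le2b$ and by (\ref{eq:prox}) otherwise.
\State $\sigma\leftarrow4r\sqrt{\min\{m,2b\}\log(1.25/\delta)}\,/\,(b\epsilon)$.
\State \Return $\theta_{priv}=F(D)+\mathcal N(0,\sigma^2I_m)$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantees}

\begin{The}\label{thm:upper}
Algorithm \ref{alg} is $(\epsilon,\delta)$-DP for every learner $f$.
If the total influence is at most $k\Delta$ on every sub-dataset of $D$, then $\E[\theta_{priv}]\in K(D)$.
Consequently, every $(k,\Delta)$-heterogeneous learner admits an $(\epsilon,\delta)$-DP algorithm with noise level at most
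\[
C\,\frac{\kappa\Delta}{\epsilon}\,(1+\log n)\sqrt{\log(1.25/\delta)},
\]
where $\kappa$ is given by (\ref{eq:kappa}).
\end{The}

\begin{proof}
The projected learner takes values in the ball of radius $r$.
So Theorem \ref{thm:stab} and the Gaussian mechanism give privacy.
Under the hypothesis on $D$, Lemma \ref{lem:radius} shows that the projection changes none of the models $f(D_{-R})$, and hence $F(D)\in K(D)$.

A $(k,\Delta)$-heterogeneous learner also has $\sens(f)\le2\Delta$ and $f(D)\in K(D)$.
The last claim follows by using Algorithm \ref{alg} or the Gaussian mechanism on $f$, whichever adds less noise.
\qed
\end{proof}

The privacy of Algorithm \ref{alg} does not depend on the claimed value of $k\Delta$ being correct.
A wrong value can only harm its accuracy.

\subsection{Utility Analysis}

In the next theorem, $\mathcal L:\R^m\to\R$ may be the empirical risk or the population risk.
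The algorithm does not need to know it.

\begin{The}\label{thm:risk}
Suppose the total influence is at most $k\Delta$ on every sub-dataset of $D$.
Let $\mathcal L$ be $L$-smooth with minimum $\mathcal L^*$, let $\sigma$ be as in Algorithm \ref{alg}, and put
$\mathcal E_b=\max_{|R|\le b}\mathcal L(f(D_{-R}))-\mathcal L^*$.
\begin{enumerate}
\item If $\mathcal L$ is convex, then $\E[\mathcal L(\theta_{priv})]-\mathcal L^*\le\mathcal E_b+Lm\sigma^2/2$.
\item Suppose $\mathcal L$ is an average of losses $\psi(\langle\theta,x\rangle,y)$, where $\|x\|\le1$ and $\psi$ is convex and $L$-smooth in its first argument. Then the bound improves to $\mathcal E_b+L\sigma^2/2$.
\item Suppose $\mathcal L$ has a unique minimizer and satisfies the Polyak-{\L}ojasiewicz condition $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^*)$. Then, without convexity, the bound is $(L/\mu)\mathcal E_b+Lm\sigma^2/2$.
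\end{enumerate}
\end{The}

\begin{proof}
In the first two cases, $F(D)\in K(D)$ and convexity give $\mathcal L(F(D))-\mathcal L^*\le\mathcal E_b$.
The noise is centered, so smoothness bounds its expected cost by $Lm\sigma^2/2$.
In the second case each loss sees only the inner product of the noise with $x$, which has variance at most $\sigma^2$.

In the third case let $\theta^*$ be the minimizer.
Quadratic growth \cite{kns} and smoothness give
\[
\tfrac\mu2\|\theta-\theta^*\|^2\le\mathcal L(\theta)-\mathcal L^*\le\tfrac L2\|\theta-\theta^*\|^2.
\]
The left inequality and convexity of the squared norm yield $\|F(D)-\theta^*\|^2\le2\mathcal E_b/\mu$.
Now apply the right inequality to $\theta_{priv}$.
\qed
\end{proof}

\section{Lower Bounds}

The first lower bound matches Theorem \ref{thm:upper}.
It holds even for algorithms that know $f$ completely and have unlimited running time.

\begin{The}\label{thm:lower}
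There is an absolute constant $C_0$ with the following property.
For all $m,k,\Delta$ and all $b\le n/C_0$, there is a $(k,\Delta)$-heterogeneous learner with values in $\R^m$, on a finite data universe, such that:
\begin{enumerate}
\item every $F$ with $F(D)\in K(D)$ for all $D$ has $\sens(F)\ge c\,\kappa\Delta/\log^{5/2}n$;
\item for $\delta\le\epsilon^2/4$, every $(\epsilon,\delta)$-DP algorithm with noise level $\sigma$ has $\sigma\ge c\,\kappa\Delta/(\epsilon\log^{5/2}n)$.
\end{enumerate}
\end{The}

The second lower bound places no condition on the mean of the output.

\begin{The}\label{thm:dist}
There are absolute constants $c_1,c_2>0$ with the following property.
Suppose $\epsilon\le c_1/\log n$, $\delta\le\epsilon/\sqrt m$, and
\[
k\le b\le\min\Big\{\frac n{C_0},\ \frac{c_1m}{\epsilon\log^{3/2}n}\Big\}.
\]
Then there is a $(k,\Delta)$-heterogeneous learner such that every $(\epsilon,\delta)$-DP algorithm $\mathcal M$ satisfies, on some $D$,
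\[
\E\,\dist(\mathcal M(D),K(D))\ge\frac{c_2\Delta}{\log n}\min\Big\{k,\ \frac{\sqrt m}{\epsilon\log n}\Big\}.
\]
\end{The}

Both theorems use the same learner.
A dataset encodes a position in a graph of degree three that simulates a hypercube.
Each step in the graph changes one record, so every coordinate of the hypercube can be flipped by changing $O(\log n)$ records.
At any one position, however, only three steps are available, and deleting $b$ records leaves the position nearly determined.
The learner reports the position approximately, in a way that keeps its total influence small.

\subsection{The Datasets}

Assume for now that $k\le b\le n/C_0$, where $C_0$ is a large integer fixed in Lemma \ref{lem:color}.
Let $N$ be the least power of two with
\begin{equation}\label{eq:N}
N\ge C_1\big(k^2+b+b^2\log(n)/m\big),
\end{equation}
where $C_1$ is a large constant.

\subsubsection{The embedding.}
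An $m\times j$ matrix of independent signs has norm at most $C(\sqrt m+\sqrt j+\tau)$ with probability at least $1-2e^{-\tau^2}$ \cite[Theorem 4.4.5]{ver}.
Apply this to every set of $j$ columns of an $m\times N$ sign matrix, with $\tau^2=3j\log(eN/j)$.
The total failure probability is at most $\sum_{j\ge1}2e^{-2j}<1$.
After dividing by $\sqrt m$, we obtain a matrix $A$ with unit columns $a_1,\dots,a_N$ such that
\begin{equation}\label{eq:A}
\|A\|\le C\big(1+\sqrt{N/m}\big),\qquad
\|Ax-Ax'\|\le\omega(j):=C\Big(\sqrt j+j\sqrt{\tfrac{\log(eN)}m}\Big)
\end{equation}
whenever $x,x'\in\{\pm1\}^N$ differ in at most $j$ coordinates.
Since $\log(eN)=O(\log C_1+\log n)$, we can fix $C_1$ so that
\begin{equation}\label{eq:omega}
\omega(100b)\le\sqrt N/20.
\end{equation}

\subsubsection{The graph.}
Write $x^i$ for $x$ with coordinate $i$ flipped.
For each $x\in\{\pm1\}^N$ take a complete binary tree with root $v_x$ and $N$ leaves.
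Join leaf $i$ of the tree of $x$ to leaf $i$ of the tree of $x^i$.
The resulting graph $\Gamma$ is connected and has maximum degree three.
Let $P_{x,i}=P_{x^i,i}$ be the edge set of the path from $v_x$ to $v_{x^i}$ through these two leaves.
It has $s=2\log_2N+1\le C\log n$ edges.

For a vertex $v$ in the tree of $x$, let $\phi(v)$ be the projection of $Ax$ onto the ball of radius $2\sqrt N$.
Projection is nonexpansive.
So vertices $u,v$ at distance at most $j$ satisfy $\|\phi(u)-\phi(v)\|\le\omega(j)$.

\begin{Lem}\label{lem:color}
For a large enough absolute constant $C_0$, the edges of $\Gamma$ can be colored with $C_0b$ colors so that every connected subgraph with at most $50b$ colors has fewer than $100b$ edges.
\end{Lem}

\begin{proof}
Color the edges independently and uniformly.
Call a connected set of exactly $100b$ edges bad if it has at most $50b$ colors.
A given set is bad with probability at most
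\[
\binom{C_0b}{50b}\Big(\frac{50}{C_0}\Big)^{100b}\le\Big(\frac{50e}{C_0}\Big)^{50b}.
\]
Each edge meets at most four others.
Tracing a connected edge set by a walk in the line graph shows that an edge lies in at most $16^{100b}$ connected sets of size $100b$.
So each such set shares an edge with at most $100b\cdot16^{100b}$ of them, itself included.
By the Lov\'asz local lemma \cite{as}, there is a coloring with no bad set provided that
$e\cdot100b\cdot16^{100b}(50e/C_0)^{50b}\le1$.
This holds for all $b\ge1$ when $C_0$ is large.
Finally, a connected subgraph with at least $100b$ edges contains one with exactly $100b$.
\qed
\end{proof}

\subsubsection{The encoding.}
Fix this coloring, with color classes $E_1,\dots,E_{C_0b}$, and fix a vertex $o$.
For each vertex $v$, let $Z_v$ be the family of edge sets whose set of odd-degree vertices is $\{o\}\triangle\{v\}$.
Since $\Gamma$ is connected, these families are distinct cosets of its cycle space.
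In particular they are nonempty, disjoint and of equal size.

An edge set $\zeta$ defines the dataset $D_\zeta$ whose $t$-th record is $(t,\zeta\cap E_t)$ for $t\le C_0b$.
Its remaining records are blank.
The data universe consists of all these records.

For any multiset $S$ and any $j\ge0$, let $V_j(S)$ be the set of vertices $v$ such that, for some $\zeta\in Z_v$, all but at most $j$ of the non-blank records of $S$ occur in $D_\zeta$.
These are the positions that explain $S$ with at most $j$ errors.
For every $z\in S$,
\begin{equation}\label{eq:nest}
V_j(S)\subseteq V_j(S-z)\subseteq V_{j+1}(S).
\end{equation}

\begin{Lem}\label{lem:version}
Let $\zeta\in Z_v$, and let $T$ be a sub-dataset of $D_\zeta$ that misses at most $41b$ non-blank records.
Then $v\in V_0(T)$, and every $u\in V_k(T)$ satisfies $\|\phi(u)-\phi(v)\|\le\sqrt N/20$.
Moreover, for $w\sim\mathcal N(0,I_m)$ and an absolute constant $C_2$,
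\[
\E\max_{u\in V_k(T)}|\langle w,\phi(u)\rangle|\le C_2\sqrt{N\log n}.
\]
\end{Lem}

\begin{proof}
The set $\zeta$ witnesses $v\in V_0(T)$.
Let $\zeta'\in Z_u$ witness $u\in V_k(T)$.
The odd-degree vertices of $\zeta\triangle\zeta'$ form the set $\{u\}\triangle\{v\}$, so $\zeta\triangle\zeta'$ contains a path from $v$ to $u$.
This path uses only the colors of the missing records and at most $k$ further colors.
By Lemma \ref{lem:color} it has fewer than $100b$ edges, and (\ref{eq:omega}) gives the distance bound.

We next cover $V_k(T)$ by a few small balls.
Suppose it contains $q=\lceil b/k\rceil+1$ vertices at pairwise distance greater than $200k$.
The union of their paths to $v$ is connected and has at most $41b+qk\le44b$ colors.
It has at least $100k$ edges in each of the $q$ disjoint balls of radius $100k$ around these vertices.
So it has at least $100b$ edges, contrary to Lemma \ref{lem:color}.
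Hence $V_k(T)$ is covered by at most $b$ balls of radius $200k$.

Write each $\phi(u)$ as the value of $\phi$ at the center of its ball plus a remainder.
For $M$ vectors of norm at most $\rho$, the expected largest absolute inner product with $w$ is at most $\rho\min\{\sqrt m,\sqrt{2\log(2M)}\}$.
The centers therefore contribute at most $2\sqrt{2N\log(2b)}$.
There are at most $b\,4^{200k}$ remainders, each of norm at most $\omega(200k)$.
They contribute at most
\[
\omega(200k)\min\big\{\sqrt m,\ C\sqrt{k+\log n}\big\}
\le C\sqrt k\sqrt{k+\log n}+Ck\sqrt{\log n}.
\]
Since $k\le\sqrt N$, the lemma follows.
\qed
\end{proof}

\subsection{The Learner}

Put $\Lambda=40C_2\sqrt{N\log n}$.
Let $h_j(S,w)$ be $\max_{u\in V_j(S)}\langle w,\phi(u)\rangle$ clipped to $[-\Lambda,\Lambda]$, with value $-\Lambda$ if $V_j(S)$ is empty.
Let $S_p$ keep each record of $S$ independently with probability $p$.
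For $p$ uniform on $[1-1/C_0,1]$ and $w\sim\mathcal N(0,I_m)$, define
\begin{equation}\label{eq:learner}
\begin{gathered}
H(S,w)=\frac1k\sum_{j=0}^{k-1}h_j(S,w),\qquad
\bar H(S,w)=\E_{p,S_p}[H(S_p,w)],\\
f_0(S)=\E_w[\nabla_w\bar H(S,w)]=\E_w[w\,\bar H(S,w)].
\end{gathered}
\end{equation}
The last equality is Gaussian integration by parts.
It applies because $\bar H(S,\cdot)$ is $2\sqrt N$-Lipschitz, which also gives $\|f_0(S)\|\le2\sqrt N$.

\begin{Lem}\label{lem:infl}
There is an absolute constant $C_3$ such that $f_0$ is $(k,\Delta_0)$-heterogeneous, where $\Delta_0=C_3\sqrt N\log(n)/k$.
\end{Lem}

\begin{proof}
Fix any multiset $S$ of at most $n$ records.
For $z\in S$ put $g_z(w)=\bar H(S-z,w)-\bar H(S,w)$, so that the influence of $z$ is $\|\E[wg_z(w)]\|$.
By (\ref{eq:nest}), for every multiset $T$ containing $z$,
\[
0\le H(T-z,w)-H(T,w)\le\frac{h_k(T,w)-h_0(T,w)}k\le\frac{2\Lambda}k .
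\]
Hence $0\le g_z\le2\Lambda/k$.
Since $\E|\langle e,w\rangle|\le1$ for every unit vector $e$, each influence is at most $2\Lambda/k$.

Now fix $w$, and let $\eta(p)=\E_{S_p}[H(S_p,w)]$.
This is a nonincreasing function of $p$ with values in $[-\Lambda,\Lambda]$.
Differentiating in the retention probability of each record gives
\[
\sum_{z\in S}\big(\E[H((S-z)_p,w)]-\E[H(S_p,w)]\big)=-p\,\eta'(p)\le-\eta'(p).
\]
Averaging over $p$ yields $\sum_zg_z(w)\le2C_0\Lambda$.

Let $\tau=\sqrt{2\log n}$.
For every unit vector $e$,
\[
\E[\langle e,w\rangle g_z(w)]\le\tau\,\E[g_z]+\frac{2\Lambda}k\,\E(\langle e,w\rangle-\tau)_+\le\tau\,\E[g_z]+\frac{2\Lambda}{kn}.
\]
So the total influence is at most $2C_0\Lambda\tau+2\Lambda\le C\sqrt N\log n$.
\qed
\end{proof}

\begin{Lem}\label{lem:acc}
For the learner $f_0$ and every $\zeta\in Z_v$, each point of $K(D_\zeta)$ is within $\sqrt N/4$ of $\phi(v)$.
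\end{Lem}

\begin{proof}
By convexity it suffices to treat $f_0(S)$, where $S$ misses at most $b$ records of $D_\zeta$.
By (\ref{eq:learner}), $f_0(S)$ is the mean of $\nabla_wh_j(S_p,w)$, with $j$ uniform in $\{0,\dots,k-1\}$.
This gradient has norm at most $2\sqrt N$.

Passing from $S$ to $S_p$ drops at most $b$ non-blank records in expectation.
By Markov's inequality, Lemma \ref{lem:version} applies to $T=S_p$ except with probability $1/40$.
When it applies, $V_j(T)$ is nonempty, and by Markov's inequality again the clipping is active with probability at most $1/40$.
Outside these two events, the gradient almost surely equals $\phi(u)$ for some $u\in V_k(T)$.
Therefore
\[
\|f_0(S)-\phi(v)\|\le\frac{\sqrt N}{20}+\frac2{40}\cdot4\sqrt N=\frac{\sqrt N}4,
\]
as claimed.
\qed
\end{proof}

\subsection{Proofs of the Lower Bounds}

Let $\zeta$ be uniform on $\bigcup_xZ_{v_x}$, and let $x$ be the vector with $\zeta\in Z_{v_x}$.
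Then $x$ is uniform on $\{\pm1\}^N$.
The map $\zeta\mapsto\zeta^i=\zeta\triangle P_{x,i}$ is an involution of $\bigcup_xZ_{v_x}$ that flips $x_i$.
The datasets $D_\zeta$ and $D_{\zeta^i}$ differ in at most $s$ entries.

\begin{Lem}\label{lem:corr}
Suppose $\|F(D_\zeta)-\phi(v_x)\|\le\sqrt N/2$ for all $x$ and all $\zeta\in Z_{v_x}$. Then
\[
\sum_{i=1}^N\E\,\big|\langle F(D_\zeta)-F(D_{\zeta^i}),a_i\rangle\big|\ge N/2 .
\]
\end{Lem}

\begin{proof}
Let $Y=\|Ax\|$.
The columns of $A$ are unit vectors, so $\E Y^2=N$ and $\E Y^4\le3N^2$.
By the definition of $\phi$,
\[
\langle\phi(v_x),Ax\rangle=Y^2-Y(Y-2\sqrt N)_+\ge Y^2-\frac{Y^4}{16N}.
\]
Hence $\E\langle F(D_\zeta),Ax\rangle\ge\frac{13}{16}N-\frac12\sqrt N\,\E Y\ge N/4$.
On the other hand, the involutions give
\[
\E\langle F(D_\zeta),Ax\rangle=\frac12\sum_{i=1}^N\E\big[x_i\langle F(D_\zeta)-F(D_{\zeta^i}),a_i\rangle\big].
\]
Combining the two statements proves the lemma.
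\qed
\end{proof}

We also need a consequence of the definition of DP.
Let two distributions with densities $p,q$ satisfy the $(\epsilon,\delta)$-DP inequality in both directions, where $\epsilon\le1$.
Considering $p\ge q$ and $p<q$ separately, and using $e^\epsilon-1\le2\epsilon$, we get
\begin{equation}\label{eq:pq}
|p-q|\le2\epsilon q+(p-e^\epsilon q)_++(q-e^\epsilon p)_+ .
\end{equation}
The last two terms are at most $p$ and $q$ respectively, and each has integral at most $\delta$.

\begin{proof}[of Theorem \ref{thm:lower}]
We may assume $k\le b$.
Indeed, replacing a larger $k$ by $b$ shrinks the class of learners and keeps $\kappa=1$.
Let $\beta=\Delta/\Delta_0$ and $f=\beta f_0$.
By Lemma \ref{lem:infl}, $f$ is $(k,\Delta)$-heterogeneous.

Suppose $F(D)\in K(D)$ for all $D$.
By Lemma \ref{lem:acc}, Lemma \ref{lem:corr} applies to $F/\beta$.
Each of its $N$ terms is at most $s\cdot\sens(F)/\beta$, so
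\[
\sens(F)\ge\frac\beta{2s}\ge\frac{c\,\Delta k}{\sqrt N\log^2n}.
\]
By (\ref{eq:N}),
\[
\sqrt N\le C\sqrt{\log n}\,\max\Big\{k,\frac b{\sqrt{\min\{m,b\}}}\Big\}=\frac{Ck\sqrt{\log n}}\kappa .
\]
This proves the first claim.

For the second claim, let $F(D)$ be the mean output of the algorithm.
Fix $D\sim D'$, with output densities $p$ and $q$, and let $d=\|F(D)-F(D')\|$.
Put $g(\theta)=\langle e,\theta-F(D')\rangle$, where $e$ is a unit vector along $F(D)-F(D')$.
Then $d=\int g\,(p-q)$, $\int g^2q\le\sigma^2$ and $\int g^2p\le(\sigma+d)^2$.
By (\ref{eq:pq}) and the Cauchy--Schwarz inequality,
\[
d\le2\epsilon\sigma+\sqrt\delta\,(\sigma+d)+\sqrt\delta\,\sigma .
\]
Since $\sqrt\delta\le\epsilon/2\le1/2$, we get $d\le6\epsilon\sigma$.
So $\sens(F)\le6\epsilon\sigma$, and the first claim applies.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:dist}]
The number $k_0=c_1\sqrt m/(\epsilon\log n)$ is at least $1$.
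Replacing $k$ by $\min\{k,\lfloor k_0\rfloor\}$, we may assume $k\le k_0$.
Take $f=\beta f_0$ as above.
Since $\beta\sqrt N/4=k\Delta/(4C_3\log n)$, it suffices to rule out an $(\epsilon,\delta)$-DP algorithm $\mathcal M$ for the learner $f_0$ with
$\E\dist(\mathcal M(D),K(D))\le\sqrt N/4$ on all $D$.

Suppose there is one.
The ball of radius $2\sqrt N$ contains every $K(D)$, so we may project the output onto this ball.
By Jensen's inequality and Lemma \ref{lem:acc}, the mean $F(D)=\E[\mathcal M(D)]$ satisfies the hypothesis of Lemma \ref{lem:corr}.

For small $c_1$ we have $s\epsilon\le1$.
Applying the definition of DP $s$ times, the outputs on $D_\zeta$ and $D_{\zeta^i}$ satisfy the DP inequality with parameters $(s\epsilon,3s\delta)$.
So (\ref{eq:pq}) gives
\[
\big|\langle F(D_\zeta)-F(D_{\zeta^i}),a_i\rangle\big|\le2s\epsilon\,\E|\langle\mathcal M(D_\zeta),a_i\rangle|+12s\delta\sqrt N .
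\]
If $\|\theta\|\le2\sqrt N$, then $\sum_i|\langle\theta,a_i\rangle|\le2N\|A\|$.
Now sum over $i$, and use Lemma \ref{lem:corr}, (\ref{eq:A}), $\delta\le\epsilon/\sqrt m$ and (\ref{eq:N}):
\[
\frac12\le Cs\epsilon\Big(1+\sqrt{\frac Nm}\Big)
\le C\epsilon\log n\,\Big(1+\frac k{\sqrt m}+\frac{b\sqrt{\log n}}m\Big)\le3Cc_1 .
\]
The constant $C$ does not depend on $c_1$, so this is false for small $c_1$.
\qed
\end{proof}

\section{Comparison with Related Work}

Table \ref{tab} lists the global sensitivity of several ways to choose a point of the deletion hull.

\begin{table}[t]
\centering
\caption{Global sensitivity with at most $b\le n/C_0$ deletions.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Method & Learners & Global sensitivity\\
\hline
Uniform bagging \cite{sbw1,sbw2} & radius $r$ & $\Theta(r)$\\
Theorem \ref{thm:stab} & radius $r$ & $O(r\sqrt{\min\{m,b\}}/b)$\\
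\hline
No deletion & $(k,\Delta)$-heterogeneous & $O(\Delta)$\\
Dropping long vectors & heterogeneous sums only & $O(k\Delta/b)$\\
Theorems \ref{thm:upper} and \ref{thm:lower} & $(k,\Delta)$-heterogeneous & $\widetilde\Theta(\kappa\Delta)$\\
\hline
\end{tabular}
\end{table}

\subsubsection{Stability bounds.}
For uniform bagging with bags of size $n-b$, the root-mean-square effect of deleting one record is $O(r/\sqrt b)$ \cite{sbw2}.
The largest effect can be of order $r$, as for the learner that reports whether one particular record is present.
Theorem \ref{thm:stab} attains the rate $r/\sqrt b$ for all records at once, and by Remark \ref{rem:const} this is optimal.
Applying a one-dimensional method \cite{cd,lrss} to each coordinate does not give this result, because the bound then depends on $m$ and the output can leave the hull.

\subsubsection{The factor $k/n$.}
Take $b=\lfloor n/C_0\rfloor$.
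Relative to noise calibrated to $\Delta$, the optimal variance is multiplied by
\[
\widetilde\Theta\Big(\min\Big\{1,\ \frac{k^2\min\{m,n\}}{n^2}\Big\}\Big).
\]
When $km$ is well below $n$, every heterogeneous learner therefore admits a larger saving than the factor $k/n$ sought in \cite{kang}, at the cost of the term $\mathcal E_b$ in Theorem \ref{thm:risk}.
When $k\min\{m,n\}$ is well above $n$ and $k$ is well below $n$, the factor $k/n$ is unattainable in general.
For $m\ge n$ and $k\ge\sqrt n$, only logarithmic factors can be saved.

\subsubsection{The number of deletions.}
Two algorithms need no deletions.
The constant output $f(\emptyset)$ has error $\widetilde O(k\Delta)$, and the Gaussian mechanism on $f$ has error $\widetilde O(\Delta\sqrt m/\epsilon)$.
In the range of Theorem \ref{thm:dist}, no private algorithm comes substantially closer to the hull until $b$ reaches about $m/\epsilon$.
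Beyond that point, Algorithm \ref{alg} has expected distance $\widetilde O(k\Delta\cdot m/(\epsilon b))$ from the hull.
So for $k\le\sqrt m/\epsilon$, the threshold at which deletions begin to help is $\widetilde\Theta(m/\epsilon)$.
For sums they already help beyond $\widetilde O(\sqrt m/\epsilon)$.

\section{Conclusions}

Every bounded learner can be made stable in the worst case by averaging models trained on most of the data.
For learners with small total influence, this gives the optimal noise level up to logarithmic factors.
Interactions among records cost a factor $\sqrt{\min\{m,b\}}$ compared with sums, until the worst-case noise level is reached.

These results are information-theoretic.
Algorithm \ref{alg} trains $n^{O(b)}$ models, and it remains to find natural learners for which (\ref{eq:prox}) or (\ref{eq:steiner}) can be computed efficiently.
The lower bounds show what heterogeneity alone can give, and a learner with further structure may allow more.
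Finally, if variance inside the hull is not counted as error, we have not determined the optimal distance to the hull when $b$ is much larger than $m/\epsilon$.

\end{document}
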